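\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\PP}{\mathscr{P}}

\title{Bellman Optimizable Functionals via the Gambler's Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why does exact planning in Markov Decision Processes force the objective to be
an exponential utility? Marthe, Garivier and Vernade showed that, in the
finite-horizon undiscounted setting, these utilities and the mean are the only
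continuous functionals of the return that dynamic programming can optimize, up
to a change of scale. Their proof invokes the Expected Utility Theorem and then
solves a differential equation. We give an elementary proof that needs neither
step. We select one coin toss to which the functional is indifferent, and we
play the gambler's ruin twice. The argument uses no representation theorem and
no functional equation, and it assumes neither monotonicity nor smoothness.
\end{abstract}

\section{Introduction}

Dynamic programming solves a Markov Decision Process (MDP) by choosing the best
action in each state, starting from the last step. The objective is usually the
expected return, but the method also applies to exponential utilities
\citep{howard1972}. Distributional Reinforcement Learning (DistRL) propagates
the whole law of the return \citep{bellemare2023}, so one might hope that it can
optimize many more objectives. \citet[Theorem~2]{marthe2023} proved that it
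cannot: a continuous functional for which the greedy recursion is always correct
is equivalent to an exponential utility or to the mean.

Their proof, like the classical arguments of decision theory, first represents
the functional by an unknown utility function and then identifies that function.
The first stage is a theorem in its own right, and the second requires solving a
differential or functional equation. We skip the unknown utility by answering
two questions:
\begin{itemize}
  \item[(i)] How can the risk parameter $\lambda$ be read directly from the
  functional?
  \item[(ii)] Why does this one number determine the ranking of all return
  distributions?
\end{itemize}

For question (i), we adjust the odds of a bet of $\pm1$ until the functional is
indifferent between taking it and declining it. The log-odds of losing are
$\lambda$. For question (ii), we let a gambler bet until her fortune reaches an
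endpoint of an interval. A first game transfers the indifference to smaller
stakes. A second game turns a distribution into a two-point distribution,
without changing the value of the functional or the exponential utility.

Our contribution is this proof of the characterization
(Theorem~\ref{th:main}). It starts from the definition of the planning
algorithm, and its only tools are the intermediate value theorem and the
convergence theorems for integrals. Section~\ref{sec:related} compares it with
earlier proofs and credits the ideas that it borrows.

\section{Background}
\label{sec:background}

We work with probability laws on $\RR$ that have a finite first moment, so that
the Wasserstein distance
$W_1(\mu,\nu)=\inf\{\EE|Y-Z| : Y\sim\mu,\ Z\sim\nu\}$ is finite. We write
$\PP_M$ for the set of laws on $[-M,M]$, and call a law \emph{bounded} if it
belongs to some $\PP_M$. The translate of $\nu$ by $c$ is
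$\tau_c\nu=\delta_c*\nu$.

Throughout, $\DD$ is a set of such laws that contains the bounded ones and is
stable under convolutions and finite mixtures. For instance, $\DD$ may consist
of the bounded laws, or of all laws with a finite first moment. A
\emph{statistical functional} is a map $s:\DD\to\RR$.

\subsection{Distributional RL}

An MDP has finite state and action spaces, a horizon $H$, transition
probabilities $p_h(x,a,x')$ and reward laws $\varrho_h(x,a)\in\DD$. A policy
$\pi=(\pi_1,\dots,\pi_H)$ is a sequence of maps from states to actions. The laws
of its return from step $h$ onward are given by $\nu^\pi_{H+1}(x)=\delta_0$ and
\begin{equation}
\label{eq:eval}
  \eta^\pi_h(x,a)=\varrho_h(x,a)*\sum_{x'}p_h(x,a,x')\,\nu^\pi_{h+1}(x'),
  \qquad \nu^\pi_h(x)=\eta^\pi_h\big(x,\pi_h(x)\big).
\end{equation}

\subsection{Exponential utilities and continuity}

\paragraph{Exponential utilities.}
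Let $u_\lambda(r)=e^{\lambda r}$ for $\lambda\neq0$, and $u_0(r)=r$. The
exponential utility with parameter $\lambda$ is
$U_\lambda(\nu)=u_\lambda^{-1}\big(\int u_\lambda\,d\nu\big)$. For $Z\sim\nu$,
this reads
\[
  U_\lambda(\nu)=\frac1\lambda\log\EE\big[e^{\lambda Z}\big]
  \quad(\lambda\ne0),
  \qquad U_0(\nu)=\EE[Z].
\]
If $\nu\in\PP_M$, then $U_\lambda(\nu)\in[-M,M]$. If $\nu$ is unbounded, the
value may be $\pm\infty$. Let $\nu^{M}$ be the law of $Z$ clipped to $[-M,M]$.
Monotone convergence, applied separately on $\{Z\ge0\}$ and on $\{Z<0\}$, gives
\begin{equation}
\label{eq:clip}
  U_\lambda(\nu^{M})\longrightarrow U_\lambda(\nu)
  \qquad\text{as }M\to\infty .
\end{equation}

\paragraph{Continuity.}
We call a functional $s$ \emph{continuous} if it is $W_1$-continuous on each
$\PP_M$ and $s(\nu^{M})\to s(\nu)$ for every $\nu\in\DD$. The second condition
is automatic for bounded laws. Since
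$W_1(\nu^M,\nu)\le\EE(|Z|-M)_+\to0$, every $W_1$-continuous functional on $\DD$
is continuous in this sense. Our assumption is therefore implied by that of
\citet{marthe2023}. Appendix~\ref{ap:remarks} explains why the weaker one is
preferable.

\section{Planning}
\label{sec:planning}

The distributional planning algorithm for $s$ replaces the policy in
Eq.~\eqref{eq:eval} by a greedy choice. It sets $\nu_{H+1}(x)=\delta_0$ and
computes, for $h=H,\dots,1$,
\begin{equation}
\label{eq:plan}
\begin{aligned}
  \eta_h(x,a)&=\varrho_h(x,a)*\sum_{x'}p_h(x,a,x')\,\nu_{h+1}(x'),\\
  \nu_h(x)&=\eta_h(x,a^*),\qquad
  a^*\in\operatorname*{arg\,max}_a s\big(\eta_h(x,a)\big).
\end{aligned}
\end{equation}

\begin{definition}[Bellman optimizable functional, \citealp{marthe2023}]
The functional $s$ is \emph{Bellman optimizable} if, in every MDP, the
recursion~\eqref{eq:plan} yields
$s(\eta_h(x,a))=\sup_\pi s(\eta^\pi_h(x,a))$ for all $x,a,h$.
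\end{definition}

\begin{remark*}
As in the original proof, any maximizer $a^*$ may be selected. Nothing below
changes if the algorithm always takes the first maximizer in the list of
actions.
\end{remark*}

We need only one consequence of this definition: replacing a component of a
mixture by a better one cannot make the mixture worse. This combines the
Independence and Translation properties of \citet[Lemma~2]{marthe2023}, and we
reprove it with a two-step MDP.

\begin{lemma}[Substitution]
\label{lem:subst}
Let $s$ be Bellman optimizable. For all bounded laws $\mu,\nu,\xi$, all
$t\in[0,1]$ and all $c\in\RR$,
\begin{equation}
\label{eq:S}\tag{S}
  s(\mu)\le s(\nu)\quad\Longrightarrow\quad
  s\big(t\,\tau_c\mu+(1-t)\xi\big)\le s\big(t\,\tau_c\nu+(1-t)\xi\big).
\end{equation}
\end{lemma}

We now describe the game. Fix $\lambda\in\RR$ and integers $n,M\ge1$. The
\emph{bet} with stake $1/n$ is the law
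\[
  \kappa_n=\theta_n\,\delta_{1/n}+(1-\theta_n)\,\delta_{-1/n},
  \qquad \theta_n=\frac1{1+e^{\lambda/n}} .
\]
We have $\theta_ne^{\lambda/n}+(1-\theta_n)e^{-\lambda/n}=1$, and
$\theta_n=1/2$ when $\lambda=0$. The bet is thus fair for $u_\lambda$:
\begin{equation}
\label{eq:fair}
  \int u_\lambda(r+z)\,\kappa_n(dz)=u_\lambda(r)
  \qquad\text{for all }r\in\RR .
\end{equation}
A gambler starts with a random fortune $Z_0$ on the grid
$\frac1n\ZZ\cap[-M,M]$. At each round she adds an independent draw from
$\kappa_n$ to her fortune, until it reaches $-M$ or $M$, where it stays. We
write $Z_k$ for her fortune after $k$ rounds.

For $\mu\in\PP_M$, let $\Pi_M\mu$ be the unique law on $\{-M,M\}$ with the same
exponential utility as $\mu$:
\begin{equation}
\label{eq:proj}
  \Pi_M\mu=q\,\delta_M+(1-q)\,\delta_{-M},\qquad
  q=\frac{\int u_\lambda\,d\mu-u_\lambda(-M)}{u_\lambda(M)-u_\lambda(-M)} .
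\end{equation}
The map $\Pi_M$ is $W_1$-continuous, because $u_\lambda$ is Lipschitz on
$[-M,M]$.

\begin{lemma}[Gambler's ruin]
\label{lem:ruin}
Let $s$ be continuous and satisfy \eqref{eq:S}, and let $\mu_k$ be the law of
$Z_k$. The sequence $(s(\mu_k))_{k\ge0}$ is monotone and converges to
$s(\Pi_M\mu_0)$. It is constant if $s(\kappa_n)=s(\delta_0)$.
\end{lemma}

The reason is that, by \eqref{eq:S}, a functional that favors the bet once
favors it at every round and at every fortune. Meanwhile $U_\lambda$ does not
move, and this identifies the final law. Two applications of the lemma give the
characterization.

\begin{theorem}
\label{th:main}
A continuous functional $s:\DD\to\RR$ is Bellman optimizable if and only if
\[
  s(\nu)=\psi\big(U_\lambda(\nu)\big)\qquad\text{for all }\nu\in\DD,
\]
for some $\lambda\in\RR$ and some continuous $\psi:\RR\to\RR$ that is strictly
monotone or constant. If $U_\lambda(\nu)=\pm\infty$, the right-hand side denotes
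the limit of $\psi$ at $\pm\infty$.
\end{theorem}

To prove it, we choose $\lambda$ so that $s(\kappa_1)=s(\delta_0)$. The first
game starts at $0$ and stops at $\pm1$. Its values are
\[
  s(\delta_0),\quad s(\kappa_n),\quad\dots\quad\longrightarrow\quad
  s(\kappa_1)=s(\delta_0).
\]
A monotone sequence that converges to its first term is constant, so
$s(\kappa_n)=s(\delta_0)$ for every $n$. The second game starts from any law
$\mu$ on a grid and gives $s(\mu)=s(\Pi_M\mu)$, which depends on $\mu$ only
through $U_\lambda(\mu)$. Appendix~\ref{ap:proofs} contains the complete proofs
of both lemmas and of the theorem.

The argument uses Bellman optimizability only through \eqref{eq:S}. It therefore
also characterizes the continuous functionals that have the Independence and
Translation properties. The mean and both signs of $\lambda$ are handled
together, and the monotonicity of $\psi$ is a conclusion of the proof.

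\section{Discussions and Related Work}
\label{sec:related}

\paragraph{The route through expected utility.}
\citet{marthe2023} apply the Expected Utility Theorem
\citep{vnm1944,grandmont1972} to obtain a utility function $f$. They reduce to
a twice differentiable $f$ by a density argument, apply the inverse function
theorem, and derive $f''=\beta f'$. The calculus can be replaced by the
classical study of translation-invariant means \citep{nagumo1930,aczel1966},
which solves $f(r+c)=a(c)f(r)+b(c)$. Either way, $f$ must first be constructed.
The usual construction \citep{herstein1953} proves strict monotonicity along
mixtures, assigns a unique mixing weight to each law, shows that this weight is
affine, and reconciles the scales obtained on different intervals. We keep one
idea from it, the comparison of a law with a lottery on two extreme prizes. Here
the weight of that lottery is the explicit ruin probability~\eqref{eq:proj}, so
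those four steps and the equation for $f$ all disappear.

\paragraph{Time-consistent risk measures.}
The work closest in method is that of \citet{kupper2009}, who show that
law-invariant, time-consistent and relevant dynamic risk measures are entropic.
The idea of comparing a functional with an exponential utility along a random
walk is found there. They reach a general law by a discrete Skorokhod embedding.
Our walk instead \emph{starts} from the law under study and stops at the
boundary, so no embedding is needed. Moreover, our first game shows that one
$\lambda$ serves for all step sizes. To our knowledge, these two simplifications
are new. \citet{beiglboeck2026} recently gave a self-contained proof of a
two-period form of the Kupper--Schachermayer theorem. Their result assumes
monotonicity and cash additivity but no continuity, so its hypotheses differ
from ours, and it also covers the essential supremum.

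\paragraph{Additive statistics.}
\citet{mu2024} prove that a monotone statistic that is additive over independent
sums is a mixture of the $U_\lambda$, $\lambda\in[-\infty,\infty]$, and that the
independence axiom reduces the mixture to one term. For monotone functionals
this is another route to exponential utilities, but it rests on a much harder
representation theorem.

\paragraph{Repeated bets.}
The monotonicity in Lemma~\ref{lem:ruin} is a version of the induction of
\citet{samuelson1963}: a bet refused at every level of wealth is also refused
when repeated. \citet{gelman1998} and \citet{rabin2000} chain one small bet
across wealth levels to constrain a utility function, whose existence they take
as given. The exponential formula for the probability of ruin goes back to
de~Moivre; see \citet[Chapter~XIV]{feller1968} for the classical problem.

\section{Conclusion}

A continuous Bellman optimizable functional is determined, up to a change of
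scale, by the odds at which it is indifferent to a single bet. Dynamic
programming forces the same indifference at every level of accumulated reward,
and the gambler's ruin then fixes the value of every return distribution. The
exponential in the characterization of \citet{marthe2023} is the one in the
classical ruin formula.

\appendix

\section{Additional remarks}
\label{ap:remarks}

Every real-valued functional $\psi\circ U_\lambda$ as in Theorem~\ref{th:main}
is continuous in the sense of Section~\ref{sec:background}. This follows from
Eq.~\eqref{eq:clip} and the Lipschitz property of $u_\lambda$ on bounded
intervals.

In contrast, $W_1$-continuity on the whole of $\DD$ excludes $\lambda\neq0$
unless $\psi$ is constant. Indeed, for $\lambda\ne0$ the laws
$\xi_j=(1-j^{-2})\delta_0+j^{-2}\delta_{j/\lambda}$ satisfy
\[
  W_1(\xi_j,\delta_0)=\frac1{j|\lambda|}\to0,
  \qquad \int u_\lambda\,d\xi_j\ge \frac{e^j}{j^2}\to\infty .
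\]
Thus $|U_\lambda(\xi_j)|\to\infty$, and $\psi(U_\lambda(\xi_j))$ cannot tend to
$\psi(0)$ if $\psi$ is strictly monotone. Theorem~\ref{th:main} applies under
either notion of continuity, but only the weaker one admits the whole
exponential family.

\section{Proof of the main results}
\label{ap:proofs}

\subsection{Proof of Lemma~\ref{lem:subst}}

\begin{proof}
Assume $s(\mu)\le s(\nu)$. Take states $x_1,x_2$, actions $a_1,a_2$ and horizon
$2$. At step~1, every state-action pair pays $c$, then leads to $x_1$ with
probability $t$ and to $x_2$ otherwise. At step~2, the reward laws are
\[
  \varrho_2(x_1,a_1)=\nu,\qquad \varrho_2(x_1,a_2)=\mu,\qquad
  \varrho_2(x_2,a_1)=\varrho_2(x_2,a_2)=\tau_{-c}\,\xi .
\]
The action $a_1$ is greedy in $x_1$ at step~2. With this choice, the algorithm
outputs $t\,\tau_c\nu+(1-t)\xi$ at step~1. The policy that plays $a_2$ at step~2
has return law $t\,\tau_c\mu+(1-t)\xi$. Optimality of the output gives
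\eqref{eq:S}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ruin}}

\begin{proof}
\textbf{Monotonicity.}
Write $\mu_k$ as a finite sum $\sum_r w_r\,\tau_r\delta_0$ over the grid. We
obtain $\mu_{k+1}$ by replacing $\tau_r\delta_0$ with $\tau_r\kappa_n$ in each
term with $|r|<M$. Make these replacements one at a time, and apply
\eqref{eq:S} to each of them with $t=w_r$, $c=r$, and $(1-t)\xi$ the sum of the
other terms. If $s(\delta_0)\le s(\kappa_n)$, we get $s(\mu_k)\le s(\mu_{k+1})$
for all $k$. If $s(\delta_0)\ge s(\kappa_n)$, we get $s(\mu_k)\ge s(\mu_{k+1})$
for all $k$. In case of equality both conclusions hold, and the sequence is
constant.

\textbf{Limit.}
From any position, $2Mn$ consecutive wins end the game. The probability that it
is still running after $2Mnj$ rounds is therefore at most
$(1-\theta_n^{2Mn})^j$, which tends to $0$ as $j\to\infty$. Hence $Z_k$
converges almost surely to some $Z_\infty\in\{-M,M\}$. By Eq.~\eqref{eq:fair},
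$\EE\,u_\lambda(Z_k)$ does not depend on $k$. Bounded convergence gives
$\EE\,u_\lambda(Z_\infty)=\EE\,u_\lambda(Z_0)$, so $Z_\infty$ has law
$\Pi_M\mu_0$. It also gives
$W_1(\mu_k,\Pi_M\mu_0)\le\EE|Z_k-Z_\infty|\to0$. Since $s$ is continuous on
$\PP_M$, we conclude that $s(\mu_k)\to s(\Pi_M\mu_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Let $s$ be continuous and Bellman optimizable, so that \eqref{eq:S} holds by
Lemma~\ref{lem:subst}. Define the continuous function $\psi(r)=s(\delta_r)$.

\textbf{Choice of $\lambda$.}
Taking $t=1$ and the shifts $\pm c$ in \eqref{eq:S} shows that
$\psi(r)\le\psi(r')$ if and only if $\psi(r+c)\le\psi(r'+c)$. For each $n$, the
increments $\psi(\frac{j+1}n)-\psi(\frac jn)$, $j\in\ZZ$, are therefore all
positive, all negative or all zero. The case does not depend on $n$, since $n$
of these increments add up to $\psi(1)-\psi(0)$. So $\psi$ is strictly monotone
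or constant on $\mathbb Q$, and by continuity on $\RR$.

There is a $\theta\in(0,1)$ such that
\[
  s\big(\theta\,\delta_1+(1-\theta)\,\delta_{-1}\big)=s(\delta_0).
\]
If $\psi$ is strictly monotone, this follows from the intermediate value
theorem, because the left-hand side moves continuously from $\psi(-1)$ to
$\psi(1)$. If $\psi$ is constant, any $\theta$ works, because \eqref{eq:S}
applied in both directions lets us replace $\delta_{-1}$ by $\delta_1$. Set
$\lambda=\log\frac{1-\theta}{\theta}$. Then $\theta_1=\theta$, so
$s(\kappa_1)=s(\delta_0)$.

\textbf{First game.}
Let $n\ge1$, and apply Lemma~\ref{lem:ruin} with $M=1$ and $\mu_0=\delta_0$.
Here $\mu_1=\kappa_n$, and $\Pi_1\delta_0=\kappa_1$ by Eq.~\eqref{eq:fair}. The
monotone sequence $s(\mu_k)$ starts at $s(\delta_0)$ and converges to
$s(\kappa_1)=s(\delta_0)$, so it is constant. In particular,
$s(\kappa_n)=s(\delta_0)$.

\textbf{Second game.}
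Let $M\ge1$ be an integer. Lemma~\ref{lem:ruin} now gives
\begin{equation}
\label{eq:key}
  s(\mu)=s(\Pi_M\mu)
\end{equation}
for every $n$ and every law $\mu$ on $\frac1n\ZZ\cap[-M,M]$. Rounding down to
this grid moves a law of $\PP_M$ by at most $1/n$ in $W_1$. Both sides of
Eq.~\eqref{eq:key} are continuous, so it holds on all of $\PP_M$. Given
$\nu\in\PP_M$, put $c=U_\lambda(\nu)\in[-M,M]$. Then
$\Pi_M\nu=\Pi_M\delta_c$, and
\[
  s(\nu)=s(\Pi_M\nu)=s(\Pi_M\delta_c)=s(\delta_c)
  =\psi\big(U_\lambda(\nu)\big).
\]
For an unbounded $\nu\in\DD$, apply this identity to $\nu^M$ and let
$M\to\infty$, using Eq.~\eqref{eq:clip} and the continuity of $s$.

\textbf{Converse.}
This is the classical backward induction \citep{howard1972}. Let
$s=\psi\circ U_\lambda$. If $\psi$ is constant, there is nothing to prove.
Otherwise $s$ is a strictly monotone function of
$m(\nu)=\int u_\lambda\,d\nu$, which lies in $(0,\infty]$ if $\lambda\neq0$ and
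in $\RR$ if $\lambda=0$. For positive weights $w_i$ of sum one,
\[
  m\Big(\varrho*\sum_i w_i\nu_i\Big)=
  \begin{cases}
    m(\varrho)\sum_i w_i\,m(\nu_i)&\text{if }\lambda\ne0,\\[2pt]
    m(\varrho)+\sum_i w_i\,m(\nu_i)&\text{if }\lambda=0.
  \end{cases}
\]
Both expressions are nondecreasing in each $m(\nu_i)$. Hence
$s(\varrho*\sum_i w_i\nu_i)$ is a nondecreasing function of the values
$s(\nu_i)$.

Fix a policy $\pi$ and suppose that
$s(\nu_{h+1}(x))\ge s(\nu^\pi_{h+1}(x))$ for all $x$, which is true for $h=H$.
Then $s(\eta_h(x,a))\ge s(\eta^\pi_h(x,a))$ for all $x,a$, and the greedy choice
gives $s(\nu_h(x))\ge s(\nu^\pi_h(x))$ for all $x$. By induction, these
inequalities hold at every step. They are equalities for the policy formed by
the selected actions $a^*$, so $s$ is Bellman optimizable.
\end{proof}

\end{document}
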